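# WORST-CASE COUNTERFACTUAL DISTANCE FOR SEQUENTIAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic interval automata, and deterministic register automata with a fixed number of registers, answer counterfactual queries in polynomial time once an input and a distance budget are given. We ask which budget suffices for *all* inputs. We call this number the counterfactual radius of the model, and study it for Manhattan distance, edit distance, and Dynamic Time Warping. Over a finite alphabet, a finite radius is rational. For interval automata, we show that the finite radii are exactly the nonnegative reals that can be approximated in nondeterministic linear space. In particular, some interval automaton with rational endpoints has radius $\pi$. Comparing the radius with a rational budget is undecidable, whereas deciding its finiteness and approximating it to $n$ bits take polynomial space. Even a constant-factor approximation is PSPACE-hard for some constant. For deterministic register automata, the finite radii are exactly the nonnegative left-computably enumerable reals. One register, written once, suffices to obtain all of them.

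## 1 INTRODUCTION

A counterfactual explanation tells the owner of a rejected input how to change it so that it is accepted. Such advice is useful only when the change is small. An auditor of a classifier will therefore want to know how large a change can ever be required, a concern familiar from work on recourse for linear classifiers (Ustun et al., 2019).

For classifiers of numeric sequences, the known algorithms treat one input at a time. The paper *Complexity of Formal Explainability for Sequential Models* (henceforth CFE) gives polynomial-time algorithms for counterfactual queries on deterministic interval automata, and on deterministic $k$-register automata ($k$-DRA) with $k$ fixed. Hong et al. (2025) solve the corresponding robustness problem for a general class of costs. Both take a distance budget as part of the query. We study the worst case over all inputs,
$$\rho_d(\mathcal A)=\sup_{v\in\mathbb Q^+}\ \inf_{w\in L(\mathcal A)} d(v,w),$$
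which we call the *counterfactual radius* of $\mathcal A$.

An interval automaton distinguishes only finitely many kinds of letters, so its inclusion and equivalence problems reduce to those of finite automata. One might expect its radius to be rational and exactly computable. Our main result is that the finite radii of interval automata are precisely the *context-sensitive reals*, i.e., those that can be approximated to $n$ bits in nondeterministic space $O(n)$ (Theorem 2). The radius can be approximated in polynomial space (Theorem 1), but no algorithm compares it with a given budget (Proposition 1). With registers, one obtains precisely the left-computably enumerable reals (Theorem 3), so even approximation becomes impossible. Each result holds for Manhattan distance, edit distance, and Dynamic Time Warping (DTW).

Over finite alphabets, the worst-case edit distance from one language to another was studied by Benedikt et al. (2013) and Chatterjee et al. (2015). For regular languages it is an integer or infinite, and it is computable. Length-normalized variants were recently considered by Fisman & Meirom (2026) and Meyerovitch & Young (2026). The closest result with numeric data is that of Chatterjee et al. (2014), who show that an edit distance between timed automata is undecidable but approximable. In their model, however, language inclusion is already undecidable. A similar contrast is known for the comparison of two distance automata (Krob, 1994; Colcombet & Daviaud, 2016). We know of no earlier study of the radius for interval or register automata.

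Several ideas that we use have precedents. Hochman & Meyerovitch (2010) characterized the entropies of multidimensional shifts of finite type by a computability condition. Storing a tape in base four goes back to Siegelmann & Sontag (1995), and Asarin & Bouajjani (2001) related tolerance to perturbation to space complexity. Two difficulties are specific to our problem. First, the input is unrestricted and any part of it may be altered at a price, so an encoding of computations cannot be enforced exactly. Second, DTW can match one letter to arbitrarily many input letters, so rounding the input may destroy its distance to the language.

**Organization:** Section 2 fixes notation. Section 3 defines the radius and states the negative results, which are proved in the appendix. Section 4 contains the algorithm and the two characterizations. Section 5 concludes.

## 2 PRELIMINARIES

**Distances:** Languages are subsets of $\mathbb Q^+$, the nonempty finite sequences of rationals. We consider three distances.

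- The *Manhattan distance* $d_1(v,w)$ is $\sum_i|v_i-w_i|$ if $|v|=|w|$, and $\infty$ otherwise.
- A *warping path* leads from $(1,1)$ to $(|v|,|w|)$ by steps $(1,0)$, $(0,1)$, $(1,1)$. Its cost is the sum of $|v_i-w_j|$ over its pairs $(i,j)$, which we call *matched*. The least cost is $d_{\rm DTW}(v,w)$.
- The *edit distance* $d_E(v,w)$ is the least cost of an order-preserving partial matching. A matched pair costs $|v_i-w_j|$, and an unmatched letter costs a fixed rational $\kappa>0$.

Throughout, $d$ is any one of these, and $d(v,L)=\inf_{w\in L}d(v,w)$. The definitions give
$$d_{\rm DTW}\le d_1,\qquad \min(d_E,\kappa)=\min(d_1,\kappa).\tag{1}$$

**Automata:** An *interval automaton* $\mathcal A=(Q,\Delta,q_0,F)$ is a finite automaton whose transitions carry nonempty intervals with rational or infinite endpoints. A transition can read any rational in its interval. A *$k$-register automaton* has $k$ registers, initially $0$. Its transitions test order comparisons between the current letter, the registers, and rational constants, and may copy any of these into registers. An automaton is *deterministic* if at most one transition is ever enabled. By duplicating the initial state, we assume $q_0\notin F$. Numbers are written in binary.

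**Classes of real numbers:** An *approximator* for a real $\alpha\ge0$ is a nondeterministic Turing machine that, on input $1^n$, may halt with a rational on its tape. Every such output must be at most $\alpha$, and for each $n$ some output must be at least $\alpha-2^{-n}$.

A real has an approximator iff it is *left-computably enumerable* (left-c.e.), i.e., the supremum of a computably enumerable set of rationals. We call it *context-sensitive* if it has an approximator using space $O(n)$, in analogy with context-sensitive languages (Kuroda, 1964). Examples are $e$, $\pi$, and all nonnegative algebraic numbers. Both classes are closed under increasing rational affine maps, provided the result is nonnegative.

**Results from the literature:** A *distance automaton* is a nondeterministic finite automaton with transition weights in $\{0,1\}$. The value of an accepted word is the least weight of an accepting run.

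**Fact 1** (Hashiguchi, 1982; Leung & Podolskiy, 2004). *If the values of an $s$-state distance automaton are bounded, then they are bounded by $2^{O(s^3)}$.*

**Fact 2** (Hong et al., 2025, Theorem 1; cf. CFE, Theorem 2). *Given a $k$-DRA $\mathcal A$, a sequence $v$, and a rational $\theta>0$, one can decide whether some $w\in L(\mathcal A)$ has $d(v,w)<\theta$.*

## 3 THE COUNTERFACTUAL RADIUS

**Definition:** The *counterfactual radius* of $\mathcal A$ is $\rho_d(\mathcal A)=\sup_{v\in\mathbb Q^+}d(v,L(\mathcal A))$. Any larger budget provides a counterfactual for every rejected input, and any smaller nonnegative budget fails for some rejected input. Counterfactuals for accepted inputs are governed by the radius of the complement automaton.

**Example 1.** Consider a "breakout" signal, which accepts a price sequence if some price is at most $300$ or at least $400$. Its Manhattan radius is $50$, and the constant sequences with value $350$ are the hardest to repair. The signal that accepts when all prices lie in $[300,400]$ has infinite radius. $\square$

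If $v$ and $w$ are confined to a finite alphabet, all finite distances are integer multiples of one rational. A finite radius is then rational and attained. Both properties fail over $\mathbb Q$ (see Example 2).

**Negative results:** The following statements concern the models for which single queries take polynomial time.

**Proposition 1.** *Fix a rational $\theta>0$, with $\theta<\kappa$ if $d=d_E$. Deciding $\rho_d(\mathcal A)\le\theta$ for deterministic interval automata is $\Pi^0_1$-complete. It is also undecidable whether every rejected input has a counterfactual at distance at most $\theta$.*

**Proposition 2.** *Given a deterministic interval automaton $\mathcal A$ and a rational $\theta>0$, it is PSPACE-hard to distinguish $\rho_d(\mathcal A)\le3\theta$ from $\rho_d(\mathcal A)\ge4\theta$.*

## 4 RADII OF AUTOMATA MODELS

### 4.1 INTERVAL AUTOMATA

**Theorem 1.** *Given an interval automaton $\mathcal A$ and $1^n$, polynomial space suffices to decide whether $\rho_d(\mathcal A)$ is finite and, if it is, to compute it within $2^{-n}$. Moreover, every finite radius of an interval automaton is context-sensitive.*

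*Proof.* Write $\rho=\rho_d(\mathcal A)$. Let $D$ consist of $0$ and the finite endpoints in $\mathcal A$, and call the components of $\mathbb R\setminus D$ *gaps*. An interval of $\mathcal A$ either contains a given gap or is disjoint from it.

A *tagged letter* is a rational $a$ together with a gap $G$ whose closure contains $a$. For such a letter, define the *price* of a walk in $\mathcal A$ with intervals $P_1,\dots,P_m$ as follows.

- For $d_1$, it is $\operatorname{dist}(a,P_1)$ if $m=1$, and $\infty$ otherwise.
- For $d_E$, it is the least of $(m+1)\kappa$ and the numbers $(m-1)\kappa+\operatorname{dist}(a,P_j)$.
- For $d_{\rm DTW}$, it is $\sum_j\operatorname{dist}(a,P_j)$ if the walk has a nonempty closed subwalk whose intervals all contain $G$, and $\infty$ otherwise.

Let $\mu_a(p,q)$ be the least price of a walk from $p$ to $q$. By deleting cycles, we need only consider walks of length at most $3|Q|$. For a nonempty word $u=a_1\cdots a_m$ of tagged letters, put
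$$f(u)=\min\Big\{\sum_{i=1}^m\mu_{a_i}(q_{i-1},q_i): q_1,\dots,q_m\in Q,\ q_m\in F\Big\}.$$
For DTW, $f$ generally differs from the distance to the language. The next lemma shows that they have the same supremum.

**Lemma 1.** $\rho=\sup_u f(u)$.

*Proof.* For $d_1$ and $d_E$ we have $f(u)=d(u,L(\mathcal A))$. For $d_E$, this follows by cutting the accepted sequence into $m$ possibly empty pieces, the $i$th of which contains the partner of $a_i$ if there is one.

Now consider DTW. Given walks attaining a finite $f(u)$, choose in each interval of the $i$th walk a rational almost closest to $a_i$, and match these letters to $a_i$. The walks are nonempty, so this is a warping path. Hence $d(u,L(\mathcal A))\le f(u)$, and $\rho\le\sup f$.

Conversely, let $0<B<f(u)$. We show $\rho\ge B$. For fixed tags, $f$ is continuous or identically infinite. We may therefore assume that each $a_i$ lies in its gap $G_i$, at distance at least $\delta>0$ from $D$. Choose a rational $\eta\in(0,\delta)$ with $B<(1-\eta/\delta)f(u)$. Form $v$ by replacing each $a_i$ with $N$ copies of the pair $a_i-\eta,\ a_i+\eta$.

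Suppose that some $w\in L(\mathcal A)$ has a warping path to $v$ of cost at most $B$. Assign each position of $w$ to the first position of $v$ matched to it. This cuts an accepting run into consecutive walks $\pi_1,\dots,\pi_m$, one for each $a_i$. A transition of $\pi_i$ whose interval $P$ does not contain $G_i$ contributes at least
$$\operatorname{dist}(a_i,P)-\eta\ \ge\ (1-\eta/\delta)\operatorname{dist}(a_i,P)\ \ge\ \delta-\eta$$
to the cost. There are thus at most $B/(\delta-\eta)$ such transitions, and the sum of $\operatorname{dist}(a_i,P)$ over the whole run is less than $f(u)$.

Among the $N$ pairs replacing $a_i$, at most $B/(2\eta)$ have both members matched to a common position of $w$. In every other pair, the second member has a position of $w$ assigned to it. Hence $|\pi_i|\ge N-B/(2\eta)$.

For large $N$, every $\pi_i$ therefore has $|Q|$ consecutive transitions whose intervals contain $G_i$. These include a closed subwalk. The total price of the $\pi_i$ is then less than $f(u)$, a contradiction. So $d(v,L(\mathcal A))\ge B$. $\square$

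For $n\ge1$, let $\Sigma_n$ contain the points $l+(r-l)j2^{-n-1}$, $0<j<2^{n+1}$, of each bounded gap $(l,r)$. Add two letters $\pm\infty$, tagged with the unbounded gaps. Here $\operatorname{dist}(\pm\infty,P)$ is $0$ if $P$ contains the tag, and $\infty$ otherwise. Let $\rho^{(n)}$ be the supremum of $f$ on $\Sigma_n^+$.

**Lemma 2.** $(1-2^{-n})\rho\le\rho^{(n)}\le\rho$.

*Proof.* The value of $f$ on a word containing $\pm\infty$ is a limit of its values on words of rationals. This gives the upper bound.

For the lower bound, replace each letter tagged with an unbounded gap by the corresponding infinity. No price decreases. Move each letter $a$ tagged with $(l,r)$ towards the midpoint until it reaches $\Sigma_n$. It moves by at most $(r-l)2^{-n-1}$. The number $\operatorname{dist}(a,P)$ can decrease only if $P$ lies beyond the farther endpoint, and then it was at least $(r-l)/2$. Thus every price retains at least the fraction $1-2^{-n}$ of its value. $\square$

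Let $Z$ be a common denominator of $D$ and $\kappa$. All finite weights over $\Sigma_n$ are multiples of $1/(2^{n+1}Z)$. For such a multiple $\theta$, we have $\rho^{(n)}\ge\theta$ iff some $u\in\Sigma_n^+$ has $f(u)\ge\theta$. A nondeterministic machine checks this by guessing $u$ letter by letter. For each state, it stores the least cost of reaching that state, capped at $\theta$. The space is polynomial in $|\mathcal A|$, $n$, and the length of $\theta$. It is $O(n)$ if $\mathcal A$ is fixed and $\theta$ is bounded.

Suppose that $\mathcal A$ is fixed and $\rho\le2^j$, where $j\ge1$. On input $1^n$, guess a multiple $\theta\le2^j$ of $1/(2^{n+j+1}Z)$, check $\rho^{(n+j)}\ge\theta$, and output $\theta$. By Lemma 2, this is a linear-space approximator for $\rho$.

For the uniform algorithm, turn the weights over $\Sigma_1$ into a distance automaton by deleting the infinite weights and replacing the positive ones with $1$. If $\rho$ is finite, this automaton has bounded values. Fact 1, multiplied by the largest finite weight, gives an integer $\theta_0$ of polynomial length such that $\rho<\infty$ iff $\rho^{(1)}<\theta_0$. By Savitch's theorem, this test takes polynomial space. In the finite case $\rho\le2\theta_0$, and we compute $\rho^{(n')}$ by binary search for $n'=n+\lceil\log_2 2\theta_0\rceil$. Lemma 2 bounds the error by $2^{-n}$. $\square$

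Our main result says that Theorem 1 identifies the only restriction on a finite radius.

**Theorem 2.** *A real $\beta\ge0$ equals $\rho_d(\mathcal A)$ for some deterministic interval automaton $\mathcal A$ if and only if $\beta$ is context-sensitive.*

It remains to construct the automata. Say that $L$ *realizes* $\beta$ if $d_1(v,L)\le\beta$ for all $v$, and $\sup_{v\in I^+}d_{\rm DTW}(v,L)=\beta$ for some bounded interval $I$ of rationals. By (1), the Manhattan and DTW radii of $L$ then both equal $\beta$. Fix the constants
$$W=166,\qquad K=5W,\qquad H=K+3.$$

**From affine forms to automata:** A *scheme* $S$ consists of a regular language $R\subseteq\Gamma^+$ over a finite alphabet and, for each $\gamma\in R$, a nonempty set $T(\gamma)$ of forms
$$\ell(x)=b+\sum_{i=1}^{|\gamma|}c_ix_i .$$
The coefficients are integers with $1\le\|c\|_1\le W$ and $|b|\le2\|c\|_1$. We require that the words $b\,(\gamma_1,c_1)(\gamma_2,c_2)\cdots$ describing these forms make up a regular language. Put $\operatorname{val}(\gamma,x)=\min_{\ell\in T(\gamma)}\ell(x)$.

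Choose disjoint open intervals of length $2H$ with integer centers, indexed by $\Gamma\times\{1,\dots,W\}$, and call them *bands*. The *offset* of a letter in a band is the letter minus the center. A *block* of a sequence is a maximal factor lying in one band. A sequence *spells* $\gamma$ if all its letters lie in bands and its successive blocks lie in the bands
$$(\gamma_1,1),\dots,(\gamma_1,W),\ (\gamma_2,1),\dots,(\gamma_2,W),\ \dots$$
Each position of $\gamma$ thus has $W$ blocks.

For a form $\ell$, put $h=(K+b)/\|c\|_1$, so that $3\le h<H$. A sequence spelling $\gamma$ *meets* $\ell$ if, for every $i$ with $c_i\ne0$, at least $|c_i|$ blocks of position $i$ contain a letter whose offset $t$ satisfies $\operatorname{sgn}(c_i)\,t\le-h$.

Let $L_S$ consist of the sequences that spell no word of $R$, and those that spell some $\gamma\in R$ and meet a form in $T(\gamma)$. Only finitely many thresholds occur, and the form can be guessed while reading. By the subset construction, a deterministic interval automaton for $L_S$ can be computed from $S$.

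Call $v$ *canonical* for $(\gamma,x)$, where $\gamma\in R$ and $x\in[-2,2]^{|\gamma|}$, if $v$ spells $\gamma$ and all letters of position $i$ have offset $x_i$. The blocks may have any lengths.

**Lemma 3.**

*(a) For every $v$, at least one of the following holds.*

- *Some $w\in L_S$ has $d_1(v,w)\le K$.*
- *The sequence $v$ spells some $\gamma\in R$ with all offsets in $(-3,3)$, and $d_1(v,w)\le K+\operatorname{val}(\gamma,x)$ for some rational vector $x$ and some $w\in L_S$.*

*(b) Let $v$ be canonical for $(\gamma,x)$, and let $d_{\rm DTW}(v,w)<K+1$. Then $w$ spells $\gamma$, and an optimal warping path matches only letters of corresponding blocks. If also $w\in L_S$, then $d_{\rm DTW}(v,w)\ge K+\operatorname{val}(\gamma,x)$.*

*Proof.* (a) If $v$ spells no word of $R$, take $w=v$. If some offset has absolute value at least $3$, move that letter to the nearer endpoint of its band. This costs at most $K$, and the result spells nothing.

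Otherwise, take the first letter from each block of position $i$, and let $x_i$ be the mean of these $W$ offsets. Let $\ell$ attain $\operatorname{val}(\gamma,x)$. If $c_i>0$, move the $c_i$ smallest of the offsets to $-h$. If $c_i<0$, move the $|c_i|$ largest to $h$. The result meets $\ell$. Since $h\ge3$, the cost is at most $\sum_i(|c_i|h+c_ix_i)=K+\ell(x)$.

(b) Every letter of $v$ is at distance at least $K+1$ from the complement of its band. Matched letters therefore lie in the same band. Along the warping path, the two sequences change bands simultaneously, which proves the first claim.

If $w\in L_S$, then $w$ meets some $\ell\in T(\gamma)$. Each of the $|c_i|$ witnessing letters of position $i$ is matched to a letter of offset $x_i$, at cost at least $h+\operatorname{sgn}(c_i)x_i$. These costs sum to at least $K+\ell(x)$. $\square$

Consequently, $L_S$ realizes $K+\alpha$ whenever $\alpha\in[0,1]$ and
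$$\operatorname{val}(\gamma,x)\le\alpha\ \text{ for all }\gamma,x,\qquad \sup_{\gamma,\ x\in[-2,2]^{|\gamma|}}\operatorname{val}(\gamma,x)=\alpha.\tag{2}$$

**Example 2.** Let $R=a^+$. For $\gamma=a^m$, take the forms $x_1\pm(4x_i-x_{i-1}-x_{i+1})$ for $1\le i\le m$, with $x_0=1$ and $x_{m+1}=0$. Then $\operatorname{val}=x_1-e$, where $e$ is the largest absolute value of a bracket.

The unique solution with $e=0$ lies in $[0,1]^m$. It has $x_1=\xi_m$, where $\xi_1=1/4$ and $\xi_{m+1}=1/(4-\xi_m)$. By diagonal dominance, every $x$ satisfies $x_1\le\xi_m+e/2$. Since $\xi_m$ increases to $2-\sqrt3$, the Manhattan and DTW radii are $K+2-\sqrt3$. No input attains this value. $\square$

**From machines to affine forms:** A *digit machine* is a nondeterministic Turing machine with one initially blank, one-way infinite tape. Some transitions emit a digit in $\{0,\dots,6\}$, and we assume that some computation emits a digit. The *value* of the machine is the supremum of $\sum_jz_j4^{-j}$ over the digit strings $z$ emitted by finite computations. The machine is *compact* if, for every $n$, its head stays on the first $n$ cells as long as fewer than $n$ digits have been emitted.

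**Lemma 4.** *Every context-sensitive $\alpha\in[0,1]$ is the value of a compact digit machine.*

*Proof.* Write $s_n=\sum_{j\le n}z_j4^{-j}$. In stage $n$, guess $z_n$. If $z_n>0$, run the approximator on $1^{2n}$ and continue only if its output is at least $s_n$. Then emit $z_n$. Every emitted partial sum is at most $\alpha$.

Consider the branch that always guesses the least $z_n\ge0$ with $\alpha-s_n<2\cdot4^{-n}$. By induction, $z_n\le6$. If $z_n>0$, minimality gives $s_n\le\alpha-4^{-n}$, so the check can succeed. The value is therefore $\alpha$.

Stage $n$ uses at most $Cn$ cells for a constant $C$. Packing $C$ cells into one makes the machine compact. $\square$

**Lemma 5.** *From a compact digit machine of value $\alpha$, one can compute a scheme satisfying (2).*

*Proof.* Write a configuration as the tape contents, with the state attached to the scanned symbol. Encode these symbols by vectors in $\{0,1\}^p$, with the blank encoded by zero.

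A *row* describes one step $C\to C'$. It begins with a separator. It then lists, cell by cell, the $p$ bits of $C$ followed by the $p$ bits of $C'$, where both configurations are blank beyond the listed cells. It ends with the digit emitted by the step, if any.

Let $R$ consist of the lists of rows $C_1\to C_1',\ C_2\to C_2',\dots$ that contain a digit and in which $C_1$ is initial. This language is regular. It does not require $C'_r=C_{r+1}$.

Let $u_{r,s,g}$ be bit $g$ of cell $s$ in row $r$, and let $x_{r,s,g}$ be the variable at that position. Let $y_j$ be the variable at the position of the $j$th digit $z_j$. Consider the expressions
$$
\begin{aligned}
&4x_{r,s,g}-x_{r,s+1,g}-u_{r,s,g} &&(1\le g\le2p),\\
&x_{r,1,p+g}-x_{r+1,1,g} &&(1\le g\le p,\ \text{row } r\text{ not last}),\\
&4y_j-y_{j+1}-z_j ,
\end{aligned}\tag{3}
$$
where a variable past the end of a row, or past the last digit, means $0$. Let $T(\gamma)$ consist of the forms $y_1\pm33E$, for $E$ in (3).

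A finite automaton can recognize these forms. They satisfy $1\le\|c\|_1\le166$, and if $b\ne0$ then $|b|\le198$ and $\|c\|_1\ge131$. So we have a scheme, and
$$\operatorname{val}(\gamma,x)=y_1-33e,\qquad\text{where } e=\max_E|E|.$$

For a genuine computation, solve the first and third recurrences backwards, and set unused variables to $0$. All variables then lie in $[0,2]$, we have $e=0$, and $y_1=\sum_jz_j4^{-j}$. It remains to prove $y_1\le\alpha+33e$ for arbitrary $\gamma\in R$ and $x$.

Let $\varphi_g(C)$ be the number whose $s$th base-four fractional digit is bit $g$ of the $s$th symbol of $C$. Unrolling the first recurrence shows that $x_{r,1,p+g}$ is within $e/3$ of $\varphi_g(C'_r)$, and $x_{r+1,1,g}$ is within $e/3$ of $\varphi_g(C_{r+1})$. Hence
$$|\varphi_g(C'_r)-\varphi_g(C_{r+1})|\le5e/3 .$$
If two configurations first differ in cell $s$, then some $\varphi_g$ differs on them by at least $\frac23 4^{-s}$. Thus, if $n\ge1$ and $e\le4^{-n-1}$, every $C'_r$ agrees with $C_{r+1}$ on the first $n$ cells.

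In that case, a genuine computation emits the first $n$ digits of $\gamma$, or all of them if there are fewer. To see this, suppose inductively that a genuine computation has emitted the digits preceding row $r$, fewer than $n$ in number, and agrees with $C_r$ on the first $n$ cells. By compactness, its head is on one of these cells, so it can take the transition of row $r$. The result agrees on the first $n$ cells with $C'_r$, and hence with $C_{r+1}$.

The remaining digits are at most $6$, so
$$\sum_jz_j4^{-j}\le\alpha+2\cdot4^{-n}.\tag{4}$$
For $n=0$, inequality (4) holds without any assumption on $e$.

If $e>0$, take the least $n\ge0$ with $4^{-n-2}<e$. Then (4) applies and bounds the sum by $\alpha+32e$. If $e=0$, letting $n\to\infty$ gives the same bound. Finally, the third recurrence gives $y_1\le\sum_jz_j4^{-j}+e/3\le\alpha+33e$. $\square$

*Proof of Theorem 2.* By Lemmas 3–5, a deterministic interval automaton realizes $K+\alpha$ for every context-sensitive $\alpha\in[0,1]$. Given a context-sensitive $\beta>0$, choose a rational $\lambda>0$ with $\beta/\lambda\in[K,K+1]$. Realize $\beta/\lambda$, and multiply all endpoints by $\lambda$. The number $0$ is realized by $\mathbb Q^+$. This settles $d_1$ and DTW.

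For edit distance, write $\beta=m\kappa+\beta'$ with $m\in\mathbb N$ and $0\le\beta'<\kappa$. Let $L$ realize $\beta'$, with bounded interval $I$. By (1), $d_E(v,L)=d_1(v,L)$ for all $v$. Choose a rational $a$ at distance more than $\beta$ from $I$, and let $L'=a^mL$.

Inserting the prefix gives $d_E(v,L')\le m\kappa+d_E(v,L)\le\beta$. For $v\in I^+$, the first inequality is an equality, because matching a copy of $a$ costs more than $\beta$. Hence $L'$ has edit radius $\beta$. $\square$

### 4.2 EXTENSIONS

**Adding registers:** The space bound in Lemma 5 is needed because a disagreement far along the tape has little effect on the distance. A register removes this restriction. However, the outcome of one comparison between nearby values can be changed at almost no cost, so the encoding must make both true and false outcomes expensive to alter.

**Theorem 3.** *Let $k\ge1$. A real $\beta\ge0$ equals $\rho_d(\mathcal A)$ for some $k$-DRA $\mathcal A$ if and only if $\beta$ is left-c.e. The automaton can be chosen to have one register, written once.*

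*Proof.* By Fact 2, the positive rationals $\theta$ such that $d(v,L(\mathcal A))\ge\theta$ for some $v$ form a computably enumerable set. Every finite radius is therefore left-c.e.

Conversely, by the scaling and prefixing in the proof of Theorem 2, it suffices to realize $K+\alpha$ for each left-c.e. $\alpha\in[0,1]$. Fix a deterministic one-tape machine $\mathcal M$ that accepts a digit string $z$ iff $\sum_jz_j4^{-j}$ is zero or at most some output of an approximator for $\alpha$. The accepted values have supremum $\alpha$. We assume that accepting configurations have no successor and that accepting computations take at least two steps.

*The scheme.* A *card* is a label followed by two copies of a symbol $\star$. A *flag card* has a label $\epsilon\in\{0,1\}$. A *tape card* has a label $(\epsilon,\sigma)$, where $\sigma$ is a configuration symbol of $\mathcal M$. Labels and digits are distinct symbols.

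A word of $R$ consists of one $\star$, a list of flag cards, and a list of *cells*. A cell consists of a separator, possibly a digit, and a list of tape cards. The cells with digits form a nonempty prefix of the list, and their digits form a string $z$.

The forms are $y_1\pm33E$, with $E$ ranging over the third line of (3) only. For this scheme $S$,
$$\operatorname{val}(\gamma,x)\le\sum_jz_j4^{-j}.\tag{5}$$
Equality holds for suitable $y_j\in[0,2]$, whatever the other variables are.

*The automaton.* Let $w$ spell a word of $R$, and let $t$ be the offset of $w_1$, which lies in band $(\star,1)$. Each card has two blocks in this band. Call the first its *lower* block and the second its *upper* block. The card is *active* if all letters of its lower block are smaller than $w_1$ and all letters of its upper block are larger. Flag $\epsilon$ is active if some flag card labelled $\epsilon$ is active. Call $w$ *consistent* if the following hold.

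1. Some flag is active.
2. For each active flag $\epsilon$, every cell has an active card labelled $(\epsilon,\sigma)$ for exactly one $\sigma$. These symbols, followed by blanks, form a configuration $C^\epsilon$.
3. If both flags are active, one of $C^0,C^1$ is the successor of the other.
4. For each active flag $\epsilon$, the configuration $C^\epsilon$ is initial for input $z$ if $t=-1$, and accepting if $t=1$.

Let $L$ consist of $L_S$ together with the inconsistent sequences having $t\in[-1,1]$. Conditions 1–4 are regular properties of the outcomes of comparing each letter with $w_1$ and with finitely many constants. Thus $L$ is accepted by a 1-DRA that stores only $w_1$.

*Upper bound.* By Lemma 3(a), we may assume that $v$ spells some $\gamma\in R$ with offsets in $(-3,3)$. Let $v^t$ be $v$ with its first letter moved to offset $t$. If $v^t$ is inconsistent for some rational $t\in[-1,1]$, then $d_1(v,L)\le4\le K$.

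Otherwise, observe that each card is active on an open, possibly empty, interval of values $t$ with rational endpoints. Conditions 1–4 therefore hold for every real $t\in[-1,1]$. Call $t$ *good* if $\mathcal M$ accepts when started from $C^\epsilon$, where $\epsilon$ is active at $t$. By condition 3 and determinism, this does not depend on $\epsilon$. (This use of determinism is due to Post (1947).)

Cards active at $t$ remain active near $t$, so by condition 2 the configuration $C^\epsilon$ is unchanged near $t$. The good points thus form an open and closed subset of $[-1,1]$. This subset contains $1$, and hence contains $-1$. So $\mathcal M$ accepts $z$. Lemma 3(a) and (5) give $d_1(v,L)\le K+\alpha$.

*Lower bound.* Let $C_0,\dots,C_m$ be the accepting computation on some $z$. Put $\delta=1/(5m)$ and $\tau_i=-1+10\delta i$, and choose $N$ with $N\delta\ge K+1$. Build $(\gamma,x)$ with digit string $z$ and enough cells for the computation. For each index $i=0,\dots,m$, include the following cards.

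- There are $N$ flag cards labelled $i\bmod2$, whose two $\star$-variables are $\tau_i-6\delta$ and $\tau_i+6\delta$.
- In each cell $s$, there are $N$ tape cards labelled $(i\bmod2,\,C_i[s])$, whose two $\star$-variables are $\tau_i-8\delta$ and $\tau_i+8\delta$.

Call the interval between these two variables the *range* of the card. Choose the $y_j$ to give equality in (5), and set all other variables to $0$. All variables lie in $[-2,2]$. Let $v$ be canonical for $(\gamma,x)$, with every block of length $N$.

Suppose that $d_{\rm DTW}(v,w)<K+1$ and that $w_1$ has offset $t\in[-1,1]$. By Lemma 3(b), the blocks of $v$ and $w$ correspond. This has two consequences.

- If $t$ is at distance at least $\delta$ from the range of a card, that card is inactive in $w$. Otherwise, each of the $N$ letters in one of its blocks in $v$ would cost at least $\delta$.
- If $t$ is inside the range, at distance at least $\delta$ from both ends, one of the $N$ copies of the card is active in $w$. Otherwise, each copy would cost at least $\delta$.

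Some $i$ satisfies $|t-\tau_i|\le5\delta$, which gives condition 1. If a flag card of index $i$ is active, then $|t-\tau_i|<7\delta$. Every cell then has an active card of index $i$, and has none of any other index of the same parity. So condition 2 holds with $C^{i\bmod2}=C_i$. The same inequality forces the indices of two different active flags to be consecutive. It also forces $i=0$ when $t=-1$, and $i=m$ when $t=1$. Hence $w$ is consistent.

Every $w\in L$ with $d_{\rm DTW}(v,w)<K+1$ therefore belongs to $L_S$. Lemma 3(b) gives $d_{\rm DTW}(v,L)\ge K+\sum_jz_j4^{-j}$. Taking the supremum over accepted $z$ shows that $L$ realizes $K+\alpha$. $\square$

**Remark.** There are noncomputable left-c.e. reals, such as $\sum_{j\in X}2^{-j}$ for the halting set $X$. Hence there is a single 1-DRA whose radius no algorithm can approximate to arbitrary precision, although its individual counterfactual queries take polynomial time.

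## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and Discussion:** The finite radii of automata over finite alphabets are rational. Those of interval automata are exactly the context-sensitive reals, and those of deterministic register automata are exactly the left-c.e. reals. Polynomial-time counterfactual queries thus do not imply that a budget can be certified for all inputs. Certification with an arbitrarily small tolerance is possible for interval automata, and impossible once a register is allowed.

The automata that we construct are large and artificial, and our results say little about automata learned from data. The proofs also rely on the letter cost $|a-b|$.

**Future work:** We leave two questions open. Is finiteness of the radius decidable for 1-DRA? And is there a natural class of interval automata, containing the usual trading signals, whose radii are rational and computable in polynomial time?

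## REFERENCES

E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

M. Benedikt, G. Puppis, and C. Riveros. Bounded repairability of word languages. *J. Comput. Syst. Sci.* 79, 2013.

(CFE) *Complexity of Formal Explainability for Sequential Models.* Manuscript.

K. Chatterjee, R. Ibsen-Jensen, and R. Majumdar. Edit distance for timed automata. *HSCC*, 2014.

K. Chatterjee, T. A. Henzinger, R. Ibsen-Jensen, and J. Otop. Edit distance for pushdown automata. *ICALP*, 2015.

T. Colcombet and L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory Comput. Syst.* 58, 2016.

D. Fisman and G. Meirom. Asymptotic Hausdorff and language similarity. *ICALP*, 2026.

K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.* 24, 1982.

M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2010.

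C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, and T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4, 1994.

S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Inform. Control* 7, 1964.

H. Leung and V. Podolskiy. The limitedness problem on distance automata: Hashiguchi's method revisited. *Theor. Comput. Sci.* 310, 2004.

T. Meyerovitch and A. Young. Rationality and computability of the covering radius for sofic shifts. arXiv:2603.21449, 2026.

E. L. Post. Recursive unsolvability of a problem of Thue. *J. Symb. Logic* 12, 1947.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.

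B. Ustun, A. Spangher, and Y. Liu. Actionable recourse in linear classification. *FAT\**, 2019.

## APPENDIX

## A PROOF OF PROPOSITION 1

By Theorem 1, the condition $\rho_d(\mathcal A)>\theta$ is semi-decidable.

For hardness, take a deterministic Turing machine with a blank one-way tape. Make it emit $0$ at every step, and emit a final $1$ if it halts. The result is a compact digit machine. Its value $\alpha$ is $0$ if the original machine runs forever, and lies in $(0,1]$ otherwise. Compute the scheme $S$ of Lemma 5.

If $\alpha=0$, Lemma 3(a) gives every $v$ a sequence $w\in L_S$ with $d_1(v,w)\le K$. If $\alpha>0$, Lemma 3(b) gives a $v$ with $d_{\rm DTW}(v,L_S)>K$. Multiply all endpoints by $\theta/K$. By (1), both claims follow for all three distances. $\square$

## B PROOF OF PROPOSITION 2

Given DFA $B_1,\dots,B_m$ over $\{0,1\}$, it is PSPACE-hard to decide whether every word is accepted by one of them (Kozen, 1977). Take four disjoint open bands of length $8$, named $\star,\#,0,1$. Say that a sequence *encodes* $u\in\{0,1\}^*$ if all its letters lie in bands and its successive blocks lie in the bands $\star,\#,u_1,\#,u_2,\dots,\#,u_{|u|}$.

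Let $L$ contain every sequence that encodes no word. Add, for each $j$, every sequence that encodes a word of $L(B_j)$ and whose first letter has offset $j/m$. The first letter determines $j$, so $L$ has a deterministic interval automaton of polynomial size.

Suppose that every word is accepted by some $B_j$, and let $v$ encode $u$. If the first offset has absolute value at least $2$, move that letter to the nearer endpoint of its band. Otherwise, move it to offset $j/m$, where $B_j$ accepts $u$. In both cases $d_1(v,L)\le3$.

Suppose instead that every $B_j$ rejects $u$. Let $v$ encode $u$ using the centers of the bands. As in Lemma 3(b), every $w$ with $d_{\rm DTW}(v,w)<4$ also encodes $u$, and so lies outside $L$.

Multiply all endpoints by $\theta=\kappa/4$. By (1), the radius is at most $3\theta$ in the first case and at least $4\theta$ in the second, for each of the three distances. $\square$
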